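\documentclass[10pt,journal,onecolumn,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\round}{round}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\answer}[1]{\par\smallskip\noindent\fbox{\parbox{0.97\linewidth}{#1}}\par\smallskip}

\begin{document}

\title{PAD Revisited: A Short Convergence Proof for Principled Adversarial Malware Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem on Principled Adversarial Malware Detection (PAD), due to Li et al., says that adversarial training approaches stationarity at rate $\mathcal{O}(1/\sqrt N)$, up to an error that decays exponentially with the length of the attack. The standard proof of such a theorem first shows that the optimal attack is Lipschitz in the model parameters and then applies Danskin's theorem. We remove both steps: the inequality that bounds the cost of an inexact attack already yields the descent inequality, after completing a square. The theorem as printed is false, so we prove it with five corrections, each of which is forced by a counterexample. The proof is self-contained and (i) keeps the original assumptions on the losses and the original learning rate; (ii) attains the announced constant $\sqrt8$ beyond an explicit number of iterations, where the original argument supports only $4$; (iii) handles the box constraint and removes the input dimension from the bound.
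\end{abstract}

\section{Introduction}

Learned malware detectors can be evaded by modifying a malicious program in ways that preserve its behavior. A common defense is {\em adversarial training}, in which an inner maximization produces evasive examples and an outer minimization fits the detector to them \cite{madry,aldujaili}. Li et al.\ \cite{pad} give this defense a convergence theory. Their framework, PAD, subtracts a strongly convex penalty from the attacker's objective, which makes the inner problem strongly concave. Their main result \cite[Theorem~2]{pad} bounds the average gradient along Stochastic Gradient Descent (SGD). It builds on a linear rate for the attack \cite[Theorem~1]{pad}.

Their analysis follows Sinha et al.\ \cite{sinha}. The shortest version of it that we know combines a lemma of Lin et al.\ \cite[Lemma~4.3]{lin} with an estimate for biased SGD \cite{stich}. It still needs a sensitivity analysis of the inner problem: one compares the optimal attacks on two different models, invokes Danskin's theorem \cite{danskin}, and deduces that the robust loss has a Lipschitz gradient. The error caused by an inexact attack is then bounded separately.

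\smallskip
\noindent{\bf Our Contributions}. We show that this last bound makes the sensitivity analysis unnecessary.
\begin{itemize}
\item {\bf A simpler proof}. One inequality controls both the attack error and the curvature of the robust loss (Proposition~\ref{prop:key}). We never compare two optimal attacks and use no envelope theorem. No cited result is used in the proofs.

\item {\bf A correct statement}. The printed theorem cannot be proved verbatim. We list five corrections and show that the bound fails if any one of them is left out.

\item {\bf A stronger bound}. We bound the average squared gradient for every number $N$ of iterations, with leading constant $2$. The attack error decays like $\exp(-T\mu/\ell)$ instead of $\exp(-T\mu/(d\ell))$. Here $T$ is the number of attack steps, $\ell/\mu$ is the inner condition number, and $d$ is the input dimension, which is $10{,}000$ in the experiments of \cite{pad}.
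\end{itemize}

\noindent{\bf Paper outline}. Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:framework} explains what we prove and how. Section~\ref{sec:theory} proves the key proposition and states the theorems, whose proofs are in the appendix. Counterexamples follow in Section~\ref{sec:counter}, earlier work in Section~\ref{sec:related}, and open points in Section~\ref{sec:conclusion}.

\section{Background Knowledge}\label{sec:background}

\noindent{\bf Notations}. Norms without a subscript are Euclidean.
\begin{itemize}
\item {\bf Training data}: $D$ is a finite set of pairs $(\x,y)$ with $\x\in\mathbb{R}^d$. Each pair has a compact box $U\ni\x$ of permitted inputs. An example that is not attacked has $U=\{\x\}$. We write $\E_D$ for the mean over $D$.

\item {\bf Losses}: $\F(\theta,\va,y)$ is the classification loss at parameter $\theta\in\mathbb{R}^m$ and input $\va$; we usually omit $y$. The adversary detector is $\psi$, and its weight is $\lambda>0$.

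\item {\bf Attack criterion}: $\J_\theta(\va)=\F(\theta,\va)-\lambda\psi(\va)$, with maximizer $\x^\ast=\x^\ast(\theta)$ over $U$. The {\em gap} of $\va\in U$ is $\eps_\theta(\va)=\J_\theta(\x^\ast)-\J_\theta(\va)$.

\item {\bf Robust loss}: $\HH(\theta)=\E_D\,\J_\theta(\x^\ast(\theta))$. We assume that $\Delta=\HH(\theta^{(0)})-\inf\HH$ is finite.
\end{itemize}
As in the analysis of \cite{pad}, inputs range over the continuous box and the convergence statement concerns $\theta$ alone, so $\psi$ is held fixed.

\subsection{Stepwise Mixture of Attacks}

The Stepwise Mixture of Attacks (SMA) starts at $\x$. At the current point $\va$ it forms three candidates,
\[
\proj_U(\va+\alpha_p\mathbf{e}_p),\qquad
\mathbf{e}_p\in\operatorname*{arg\,max}_{\|\mathbf{e}\|_p=1}\langle\nabla\J_\theta(\va),\mathbf{e}\rangle,\qquad p\in\{1,2,\infty\},
\]
and moves to one with the highest score. Its output after $T$ steps is $\x'$. The {\em plain} score of a candidate $\vb$ is $\J_\theta(\vb)$. The algorithm in \cite{pad} uses the {\em rounded} score $\J_\theta(\round(\vb))$.

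\subsection{Adversarial Training}

Iteration $j$ draws a uniform batch of $B$ examples, independently of the past, and attacks them at $\theta^{(j)}$. It then sets
\[
\theta^{(j+1)}=\theta^{(j)}-\gamma\hat g_j,\qquad
\hat g_j=\frac1B\sum_{i=1}^B\nabla_\theta\F(\theta^{(j)},\x_i',y_i).
\]
We write $g_j$ for the same batch gradient with each $\x_i'$ replaced by $\x_i^\ast$. The initial gap is treated as a constant in \cite{pad}. We only need a number $\eps_0$ that bounds it on average:
\[
\frac1N\sum_{j=0}^{N-1}\E\,\E_D\,\eps_{\theta^{(j)}}(\x)\le\eps_0 .
\]

\subsection{Assumptions}

The following hypotheses are those of \cite[Section~5 and Appendix~A]{pad}.

\begin{assumption}[Smoothness and convexity]\label{as:smooth}
For all parameters and labels, and all inputs in a full-dimensional convex set containing the boxes,
\begin{align*}
\|\nabla_\x\F(\theta,\va)-\nabla_\x\F(\theta',\vb)\|&\le L^f_{\x\x}\|\va-\vb\|+L^f_{\x\theta}\|\theta-\theta'\|,\\
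\|\nabla_\theta\F(\theta,\va)-\nabla_\theta\F(\theta',\vb)\|&\le L^f_{\theta\x}\|\va-\vb\|+L^f_{\theta\theta}\|\theta-\theta'\|.
\end{align*}
On that set, $\psi$ is $M^g_{\x\x}$-strongly convex and $\nabla\psi$ is $L^g_{\x\x}$-Lipschitz. Moreover, $L^f_{\x\x}<\lambda M^g_{\x\x}$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
Given $\theta^{(j)}$, the variance of $g_j$ is at most $\zeta^2$, where $\zeta>0$.
\end{assumption}

Put $\mu=\lambda M^g_{\x\x}-L^f_{\x\x}$ and $\ell=\lambda L^g_{\x\x}+L^f_{\x\x}$, so that $0<\mu\le\ell$. In units of $\frac12\|\vb-\va\|^2$, the first-order Taylor remainder of $\F(\theta,\cdot)$ lies in $[-L^f_{\x\x},L^f_{\x\x}]$, and that of $\psi$ lies in $[M^g_{\x\x},L^g_{\x\x}]$.\footnote{Li et al.\ write strong convexity as $\|\nabla\psi(\va)-\nabla\psi(\vb)\|\ge M^g_{\x\x}\|\va-\vb\|$. For a convex function with Lipschitz gradient this is the usual notion: both say that the Hessian, which exists almost everywhere, has no eigenvalue below $M^g_{\x\x}$.} Hence
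\begin{equation}\label{eq:taylor}
-\frac\ell2\|\vb-\va\|^2\le\J_\theta(\vb)-\J_\theta(\va)-\langle\nabla\J_\theta(\va),\vb-\va\rangle\le-\frac\mu2\|\vb-\va\|^2 .
\end{equation}
In particular, $\x^\ast$ is unique.

\section{The Proof Framework}\label{sec:framework}

\subsection{Target Statement}

With the learning rate $\gamma=\min\{1/L,\sqrt{\Delta/(L\zeta^2N)}\}$, the printed theorem reads
\begin{equation}\label{eq:printed}
\frac1N\sum_{j=0}^N\E\|\nabla\HH_0(\theta^{(j)})\|\le\zeta\sqrt{\frac{8\Delta L}{N}}+2\hat c_0,\qquad
\hat c_0=\frac{2L^f_{\theta\x}}{\mu}\,\eps_0\,e^{-T\mu/(d\ell)} .
\end{equation}
Here $\HH_0(\theta)=\E_D\,\F(\theta,\x^\ast(\theta))$ omits the penalty, and $\Delta$ is computed from $\HH_0$. The constant is
$L=L^f_{\theta\theta}+L^f_{\theta\x}(L^f_{\x\theta}+\lambda L^g_{\x\theta})/\mu$, where $L^g_{\x\theta}\ge0$ is a further smoothness factor of $\psi$. We make five corrections.
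\begin{itemize}
\item[(C1)] {\bf The gradient norm is squared.} The proof in \cite{pad} also ends with the squared norm.

\item[(C2)] {\bf $\HH$ replaces $\HH_0$.} That proof works with the vector $\E_D\nabla_\theta\F(\theta,\x^\ast)$, which is the gradient of $\HH$.

\item[(C3)] {\bf $L^f_{\theta\x}$ is squared in $\hat c_0$.} That proof loses the exponent when it squares a Lipschitz bound.

\item[(C4)] {\bf Short runs need an extra term.} That proof substitutes only the second value in the minimum defining $\gamma$. The substitution also yields $4$, not $\sqrt8$.

\item[(C5)] {\bf SMA uses the plain score, with $\alpha_2=\|\nabla\J_\theta(\va)\|/\ell$.} That proof chooses this step size, and accounts for neither rounding nor projection. If the projection is inactive, the rounded score can be kept (see the end of Appendix~\ref{app:attack}).
\end{itemize}

\subsection{Design Rationale}

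\noindent{\bf Use one inequality twice}. An input with gap $\eps$ changes the parameter gradient by at most $\sqrt{2K\eps}$, for a constant $K$. Applied to $\x'$, this is the familiar bound on the attack error. We also apply it to every other point of the box. When $\theta$ moves by $v$, a point that trails $\x^\ast$ by $\eps$ gains at most $\sqrt{2K\eps}\,\|v\|$ on it to first order. It can therefore get ahead by at most $\frac K2\|v\|^2$, whatever $\eps$ is. So we never need to locate the new maximizer. Table~\ref{tab:compare} shows the steps that this saves.

\begin{table}[h]
\centering
\caption{What is proved before the SGD estimate.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & Standard route \cite{sinha,lin} & This paper\\
\midrule
Gap bounds the gradient error & strong concavity & strong concavity\\
$\x^\ast(\theta)$ is Lipschitz & optimality at two parameters & not needed\\
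$\nabla\HH$ is Lipschitz & from the previous row & not needed\\
Quadratic upper bound on $\HH$ & from the previous row & complete a square\\
Formula for $\nabla\HH$ & Danskin-type theorem & read off from the bound\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Keep the square intact}. We also write the descent inequality as a difference of squares and sum it before taking expectations. A single weighted triangle inequality then separates the sampling noise from the attack error. The two may be correlated in any way.

\section{Theoretical Analysis}\label{sec:theory}

Let
\[
K=\min\{L^f_{\theta\x},L^f_{\x\theta}\}^2/\mu ,
\]
and let $L$ be any positive number with $L\ge L^f_{\theta\theta}+K$. The value of $L$ in \eqref{eq:printed} qualifies.

\begin{proposition}\label{prop:key}
Under Assumption~\ref{as:smooth}, every example, every $\theta$ and every $\va\in U$ satisfy
\begin{equation}\label{eq:key}
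\|\nabla_\theta\F(\theta,\va)-\nabla_\theta\F(\theta,\x^\ast)\|^2\le2K\eps_\theta(\va).
\end{equation}
Consequently, $\HH$ is differentiable with $\nabla\HH(\theta)=\E_D\nabla_\theta\F(\theta,\x^\ast)$, and for all $v$,
\begin{equation}\label{eq:upper}
\HH(\theta+v)\le\HH(\theta)+\langle\nabla\HH(\theta),v\rangle+\frac L2\|v\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\theta$ and the point $\x^\ast=\x^\ast(\theta)$. Write $\eps=\eps_\theta(\va)$ and $w=\nabla_\theta\F(\theta,\x^\ast)$. Optimality gives $\langle\nabla\J_\theta(\x^\ast),\va-\x^\ast\rangle\le0$, so \eqref{eq:taylor} gives $\|\va-\x^\ast\|^2\le2\eps/\mu$. By assumption, $\|\nabla_\theta\F(\theta,\va)-w\|\le L^f_{\theta\x}\|\va-\x^\ast\|$. The same holds with $L^f_{\x\theta}$, because the function
\[
\F(\cdot,\va)-\F(\cdot,\x^\ast)=\int_0^1\big\langle\nabla_\x\F(\cdot,\x^\ast+s(\va-\x^\ast)),\,\va-\x^\ast\big\rangle\,ds
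\]
is $L^f_{\x\theta}\|\va-\x^\ast\|$-Lipschitz. This proves \eqref{eq:key}.

Taylor's inequality in $\theta$, followed by \eqref{eq:key}, gives
\begin{align*}
\J_{\theta+v}(\va)&\le\J_\theta(\va)+\langle\nabla_\theta\F(\theta,\va),v\rangle+\tfrac12L^f_{\theta\theta}\|v\|^2\\
&\le\J_\theta(\x^\ast)+\langle w,v\rangle+\tfrac12L^f_{\theta\theta}\|v\|^2+\big[\sqrt{2K\eps}\,\|v\|-\eps\big].
\end{align*}
The bracket equals $\frac K2\|v\|^2-\big(\sqrt\eps-\sqrt{K/2}\,\|v\|\big)^2$. Therefore
\[
-\tfrac12L^f_{\theta\theta}\|v\|^2\le\max_{\va\in U}\J_{\theta+v}(\va)-\J_\theta(\x^\ast)-\langle w,v\rangle\le\tfrac12L\|v\|^2,
\]
where the left inequality comes from the choice $\va=\x^\ast$. Averaging over $D$ proves both the gradient formula and \eqref{eq:upper}.
\end{proof}

The first theorem concerns the inner maximization. Only the $\ell_2$ candidate has to be analyzed, which is why $d$ disappears.

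\begin{theorem}\label{thm:attack}
Let Assumption~\ref{as:smooth} hold. Run SMA as in {\rm(C5)}, with arbitrary $\alpha_1$ and $\alpha_\infty$. Then
\[
\eps_\theta(\x')\le(1-\mu/\ell)^T\eps_\theta(\x)\le e^{-T\mu/\ell}\eps_\theta(\x).
\]
\end{theorem}

The second theorem is the main result and concerns the outer minimization.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:var} hold. Train with the attack of Theorem~\ref{thm:attack} and with $\gamma=\min\{1/L,\sqrt{\Delta/(L\zeta^2N)}\}$. Put $\hat c=2K\eps_0e^{-T\mu/\ell}$. Then for every $N\ge1$,
\begin{equation}\label{eq:all}
\frac1N\sum_{j=0}^N\E\|\nabla\HH(\theta^{(j)})\|^2\le2\zeta\sqrt{\frac{\Delta L}{N}}+\frac{2\Delta L}{N}+2\hat c .
\end{equation}
If $N\ge\frac94\Delta L/\zeta^2$, then also
\begin{equation}\label{eq:eight}
\frac1N\sum_{j=0}^N\E\|\nabla\HH(\theta^{(j)})\|^2\le\zeta\sqrt{\frac{8\Delta L}{N}}+2\hat c .
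\end{equation}
\end{theorem}

Since $\hat c\le L^f_{\theta\x}\hat c_0$, the bound \eqref{eq:eight} implies the corrected form of \eqref{eq:printed}. The proof uses the attack only through its final gap. For any attack whose gap is at most $\bar\eps$ on average, both bounds hold with $\hat c=2K\bar\eps$.

\section{Counterexamples}\label{sec:counter}

We check that the corrections are needed by answering three Research Questions (RQs). This section plays no part in the proofs. In each case the bound fails when one correction is omitted and the others are made.

All examples have $\lambda=B=1$ and $\theta\in\mathbb{R}$, and satisfy both assumptions. Some smoothness factors are zero. The violations are strict and persist when these factors are replaced by small positive numbers.

\subsection{RQ1: Are (C1) and (C4) Needed?}

\noindent{\bf Setup}. Take $d=1$ and two examples at $\x=0$, one with each label $y\in\{0,1\}$. Let
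\[
\F(\theta,a,y)=\tfrac12\big(\theta-\zeta(2y-1)\big)^2,\qquad\psi(a)=\tfrac12a^2,\qquad\theta^{(0)}\ne0 .
\]
Then $\eps_0=0$, $L=1$, $\HH=\HH_0=\frac12(\theta^2+\zeta^2)$ and $\Delta=\frac12(\theta^{(0)})^2$.

\noindent{\bf Results}. Multiplying $\theta^{(0)}$ and $\zeta$ by $s>0$ preserves $\gamma$ and multiplies every iterate by $s$. The left side of \eqref{eq:printed} scales as $s$ and the right side as $s^2$. So for every $N$ the unsquared bound fails when $s$ is small.

If $\Delta\ge N\zeta^2$, then $\gamma=1$ and $\theta^{(j)}=\pm\zeta$ for $j\ge1$. The left side of \eqref{eq:eight} is then $2\Delta/N+\zeta^2$. At $\Delta=N\zeta^2$ this equals $3\zeta^2$, while the right side is $\sqrt8\,\zeta^2$. Letting $\zeta\to0$ instead shows that the coefficient of $\Delta L/N$ in \eqref{eq:all} is optimal.

\answer{{\bf Answer to RQ1}: Yes. Moreover, the factor $\frac94$ in Theorem~\ref{thm:main} cannot be lowered to $1$.}

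\subsection{RQ2: Are (C2) and (C3) Needed?}

\noindent{\bf Setup}. Take the single example $\x=1$ with $U=[0,1]$, so that any $\zeta>0$ is admissible. Let
\[
\F(\theta,a)=\tfrac12\theta^2+\theta a,\qquad\psi(a)=\tfrac12(a-1)^2,\qquad\alpha_1=\alpha_\infty=\alpha_2 .
\]
Both $\HH$ and $\HH_0$ are bounded below. For $\theta\in[-1,0]$ we have $\x^\ast=1+\theta$, $\HH=\theta^2+\theta$ and $\HH_0=\frac32\theta^2+\theta$.

\noindent{\bf Results}. With $\mu=\ell=1$ the attack is exact, and training started at $\theta=-\frac12$ never moves. Yet $\HH_0'(-\frac12)=-\frac12$, while the claimed bound tends to $0$ as $N,T\to\infty$.

Now use the valid constant $\ell=2$ and let $T=1$. Then $\x'=1+\theta/2$, so training started at $\theta=-\frac23$ never moves, and $\HH'(-\frac23)=-\frac13$. Multiply $\F$, $\psi$ and their constants by $s$. The run is unchanged, the squared gradient becomes $s^2/9$, and $\hat c_0$ grows only linearly in $s$. Taking first $s$ and then $N$ large violates the bound with $\hat c_0$.

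\answer{{\bf Answer to RQ2}: Yes. The loss must include the penalty, and the attack error must be quadratic in the mixed smoothness factor.}

\subsection{RQ3: Is (C5) Needed?}

Some condition on the step sizes is clearly needed, since very short steps leave $\x$ almost unchanged. We show that the rounded score fails for all nonnegative step sizes and all ways of breaking ties.

\noindent{\bf Setup}. Take the single example $\x=(0,0)$, with inputs in $U=[0,1]^2$ and $\theta^{(0)}=0$. Let
\[
\F(\theta,\va)=\tfrac12\theta^2+\tfrac12\theta a_2,\qquad\psi(\va)=\tfrac14\|\va\|^2+a_2^4+2a_1-a_2 .
\]
Here $L\ge1$, so $\gamma\le1$.

\noindent{\bf Results}. Suppose $\theta\in[-\frac14,0]$. On $\{0\}\times[0,\frac12]$ we have
\[
\partial_1\J_\theta=-2,\qquad\partial_2\J_\theta=1+\tfrac12\theta-\tfrac12a_2-4a_2^3\in[\tfrac18,1].
\]
Thus every candidate has first coordinate $0$, and the $\ell_1$ candidate is projected back to the current point. Also $\J_\theta(0,1)-\J_\theta(0,0)=\frac12\theta-\frac14<0$. So if the current point rounds to the origin, the selected candidate does too. It follows that $x_2'\le\frac12$ for every $T$, and the next parameter $(1-\gamma)\theta-\gamma x_2'/2$ again lies in $[-\frac14,0]$.

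However, $\partial_2\J_\theta>0$ for $a_2\le0.52$, so $x_2^\ast\ge0.52$. Hence $\HH'(\theta)=\theta+x_2^\ast/2\ge0.01$ throughout the run, while the claimed bound tends to $0$ as $N,T\to\infty$.

\answer{{\bf Answer to RQ3}: Yes. With the rounded score and an active box constraint, both the attack and the training can stay away from their targets forever.}

\section{Related Work}\label{sec:related}

We group the relevant studies by their role: earlier proofs of the result, and sources of our techniques.

\noindent{\bf Convergence of adversarial training}. The closest work is that of Sinha et al.\ \cite[Theorem~2]{sinha}. For attacks with gap $\bar\eps$ and for $N\ge\Delta L/\zeta^2$, their bound in our notation is $4\zeta\sqrt{\Delta L/N}+4(L^f_{\theta\x})^2\bar\eps/\mu$. In that range \eqref{eq:all} is never larger. The use of an inequality like \eqref{eq:key} to bound the attack error comes from their analysis. Wang et al.\ \cite{wang} obtain the same leading term with a first-order measure of attack quality. Lin et al.\ \cite{lin} treat general nonconvex--strongly-concave problems. The sensitivity lemmas of \cite{sinha,lin} remain the standard reference in recent work \cite[Appendix~A.1]{zhang}. Our contribution is to replace those lemmas by a second use of \eqref{eq:key}. We have not seen this shortcut in that literature, though it is elementary enough to be known elsewhere.

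\noindent{\bf Optimization techniques}. Using quadratic growth to control a perturbed optimum is classical \cite{bonnans}, and for quadratic functions our completed square is the Schur complement. Proving that a value function is differentiable by trapping it between two smooth functions is in the spirit of Benveniste and Scheinkman \cite{benveniste}. The proof of Theorem~\ref{thm:attack} is Nesterov's argument for the composite gradient method \cite{nesterov}; we only note that SMA does at least as well as its $\ell_2$ candidate. The telescoping analysis of nonconvex SGD follows Ghadimi and Lan \cite{ghadimi}. Ajalloeian and Stich \cite{stich} give a version for biased gradients. At the present learning rate their bound has leading constant $3$ even without bias, so it does not give \eqref{eq:eight}.

\section{Conclusion}\label{sec:conclusion}

The convergence of PAD follows from one inequality between the gap of an attack and the gradient error it causes. No sensitivity analysis of the optimal attack is required. The printed theorem needs five corrections; these concern its statement and do not bear on the experiments of \cite{pad}. We have not determined the smallest factor that can replace $\frac94$. Guarantees for discrete inputs, and for training $\psi$ jointly with $\theta$, lie outside the present analysis.

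\appendices
\section{Theorem Proofs}

\subsection{Theorem~\ref{thm:attack}}\label{app:attack}

\begin{proof}
Let $\va$ be the current point and $\va^+$ the next one. Put
\[
q(\vb)=\langle\nabla\J_\theta(\va),\vb-\va\rangle-\frac\ell2\|\vb-\va\|^2 .
\]
The $\ell_2$ candidate is $\proj_U(\va+\nabla\J_\theta(\va)/\ell)$, which maximizes $q$ over $U$, and $\va^+$ scores at least as high. With $s=\mu/\ell\le1$, the two sides of \eqref{eq:taylor} give
\begin{align*}
\J_\theta(\va^+)-\J_\theta(\va)&\ge\max_Uq\ge q\big(\va+s(\x^\ast-\va)\big)\\
&=s\Big[\langle\nabla\J_\theta(\va),\x^\ast-\va\rangle-\frac\mu2\|\x^\ast-\va\|^2\Big]\ge s\,\eps_\theta(\va).
\end{align*}
Thus $\eps_\theta(\va^+)\le(1-s)\eps_\theta(\va)$ at each of the $T$ steps.
\end{proof}

\noindent{\bf Other scores}. Suppose that the projection is inactive, as the calculation in \cite{pad} implicitly does. Take $\alpha_p=\langle\nabla\J_\theta(\va),\mathbf{e}_p\rangle/(\ell\|\mathbf{e}_p\|^2)$. By \eqref{eq:taylor}, each of the three candidates gains at least
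\[
\frac{\langle\nabla\J_\theta(\va),\mathbf{e}_p\rangle^2}{2\ell\|\mathbf{e}_p\|^2}\ge\frac{\|\nabla\J_\theta(\va)\|^2}{2d\ell}\ge\frac1d\max_Uq .
\]
In this case both theorems hold for any score, including the rounded one, with $\mu/\ell$ replaced by the printed rate $\mu/(d\ell)$.

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
If $\Delta=0$, the run stays at a minimizer. Otherwise let $u=L\gamma\in(0,1]$ and $G_j=\nabla\HH(\theta^{(j)})$. Let $A$ be the left side of \eqref{eq:all}, which is finite because $D$ is finite and the boxes are compact. Write $\bar\E=\frac1N\sum_{j=0}^{N-1}\E$.

Inequality \eqref{eq:upper} is the same as
\[
\|\nabla\HH(\theta)\|^2\le2L\big(\HH(\theta)-\HH(\theta+v)\big)+\|\nabla\HH(\theta)+Lv\|^2 .
\]
Apply it at $\theta^{(j)}$, with $v=-\gamma\hat g_j$ for $j<N$ and with $v=-G_N/L$ for $j=N$. The sum telescopes, so
\begin{equation}\label{eq:sum}
A\le\frac{2\Delta L}{N}+\bar\E\big\|(G_j-ug_j)+u(g_j-\hat g_j)\big\|^2 .
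\end{equation}
By Proposition~\ref{prop:key}, $g_j$ has conditional mean $G_j$, so $\bar\E\|G_j-ug_j\|^2\le(1-u)^2A+u^2\zeta^2$. Jensen's inequality over the batch, \eqref{eq:key} and Theorem~\ref{thm:attack} give $\bar\E\|g_j-\hat g_j\|^2\le\hat c$. Convexity gives $\|P+Q\|^2\le\frac2{2-u}\|P\|^2+\frac2u\|Q\|^2$ for all vectors $P,Q$. Hence \eqref{eq:sum} yields
\[
A\le\frac{2\Delta L}{N}+\frac{2}{2-u}\big((1-u)^2A+u^2\zeta^2\big)+2u\hat c .
\]
Put $R=\Delta/(\gamma N)$, so that $uR=\Delta L/N$. Multiplying by $(2-u)/u$ and collecting terms gives $(3-2u)A\le(2-u)(2R+2\hat c)+2u\zeta^2$. Since $2-u\le3-2u$,
\begin{equation}\label{eq:final}
A-2\hat c\le\frac{(4-2u)R+2u\zeta^2}{3-2u}.
\end{equation}

It remains to insert the learning rate. If $u=1$, then $\zeta^2\le R=\Delta L/N$. The right side of \eqref{eq:final} is $2R+2\zeta^2\le2R+2\zeta\sqrt R$, which gives \eqref{eq:all}. If $u<1$, then $R=u\zeta^2=\zeta\sqrt{\Delta L/N}$, and the right side of \eqref{eq:final} equals
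\[
\Big(2+\frac{2u}{3-2u}\Big)R .
\]
This is at most $2R+2uR$, which again gives \eqref{eq:all}. Finally, $N\ge\frac94\Delta L/\zeta^2$ means $u\le\frac23$. The factor is then at most $\frac{14}{5}<\sqrt8$, which gives \eqref{eq:eight}.
\end{proof}

\end{document}
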